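# Which Benchmarks Can Be Matched in Games with Evolving Payoffs?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Online Matrix Game, two players choose mixed strategies while an adversary changes the payoff matrix. Cardoso, Abernethy, Wang and Xu showed that the players can keep their total payoff within $o(T)$ of the minimax value of the summed matrix. Since the players cooperate on this task, we ask which other functions of the summed matrix they could match, and we determine all of them. Apart from benchmarks that freeze one player at a fixed strategy, a positively homogeneous benchmark can be matched if and only if it is the value of a zero-sum game over convex sets of mixed strategies. No continuity, monotonicity or rationality is assumed. Benchmarks that can be matched admit regret $O(\sqrt T)$, and all others force linear regret. With three or more players, all but two are frozen. The proof rests on a Liouville theorem for Lipschitz functions of a matrix whose subgradients and supergradients are product distributions.

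## 1 Introduction

Cardoso, Abernethy, Wang and Xu [6] study two players who face an arbitrary sequence of payoff matrices. Their performance measure, the Nash Equilibrium (NE) regret, is the absolute difference between the total payoff and the value of the summed game. They make it sublinear with an algorithm, SP-RFTL, that chooses both players' strategies.

Nothing in this protocol sets the players against each other. They share one goal, which is to hit a number, and the opposition between them appears only in the formula for that number. It seems that they could equally well aim at the smallest entry of the summed matrix, its median entry, or its pure minimax value. We show that they cannot. Any benchmark that they can match, and that involves both of them, makes one a minimizer and the other a maximizer.

Section 1.1 states the problem, Section 1.2 lists the results, and Section 1.3 discusses earlier work.

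### 1.1 Problem Formulation: Attainable Benchmarks

Let $d_1,d_2\ge2$, and let $\Delta_d$ be the probability simplex in $\mathbb R^d$. In round $t=1,\dots,T$, an algorithm selects $x_t\in\Delta_{d_1}$ and $y_t\in\Delta_{d_2}$ as functions of $T$ and $A_1,\dots,A_{t-1}$. A matrix $A_t\in[-1,1]^{d_1\times d_2}$ is then revealed, and the payoff is $x_t^\top A_ty_t$. This is the full information model of [6].

A *benchmark* is any function $f:\mathbb R^{d_1\times d_2}\to\mathbb R$ with $f(\lambda A)=\lambda f(A)$ for all $\lambda>0$. Its minimax regret is
$$\mathrm{Reg}_T(f)=\inf_{\text{algorithms}}\ \sup_{A_1,\dots,A_T}\left|\sum_{t=1}^Tx_t^\top A_ty_t-f\Big(\sum_{t=1}^TA_t\Big)\right|. \tag{1}$$
We call $f$ *attainable* if $\mathrm{Reg}_T(f)=o(T)$. The NE regret is the case $f(A)=\min_x\max_yx^\top Ay$. Our problem is to find all attainable benchmarks.

Three remarks explain the formulation.

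1. Homogeneity says that comparing totals is the same as comparing averages. If the algorithm is not told $T$, it need not be assumed (Section 4).
2. The absolute value, which comes from [6], is essential. Without it, every function above an attainable one would qualify.
3. The algorithm is centralized. Its only restriction is that the joint distribution $x_ty_t^\top$ of the two actions is a product in each round.

### 1.2 Main Contributions

- First, we classify the attainable benchmarks (Theorem 1). In particular, the two minimax values of the full game are the only ones under which every entry can determine the outcome (Corollary 1).
- Second, we give a local criterion for attainability and one algorithm that matches every attainable benchmark with regret $O(\sqrt{T\ln(d_1d_2)})$ (Theorem 2).
- Third, we prove a rigidity theorem that does not need homogeneity (Theorems 3 and 4). It shows that if two players follow the gradient of a potential, and neither is frozen, then they play the saddle point of a regularized summed game, as in SP-RFTL.
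- Fourth, we show that additional players contribute no new benchmarks (Theorem 5).

### 1.3 Related Work

The choice of benchmark in [6] has been debated. Zhang, Zhao, Luo and Zhou [18] argue that NE regret can be inappropriate and propose the sum of the per-round values. Vyas and Bullins [17] propose a duality gap built on the cumulative saddle point. These works analyze particular measures. We know of no earlier classification of the benchmarks in (1).

For one learner, the question of which targets are achievable goes back to Cover [7]. Gofer and Mansour [8] and Guzmán, Mehta and Mortazavi [9] bound the regret of Follow-the-Regularized-Leader from below, which shows that the best action is matched from both sides. Mannor, Perchet and Stoltz [10] study one-sided target functions for vector payoffs.

Attainability amounts to approaching the graph of $f$ in the sense of Blackwell [4]. Our local criterion is a version, for graphs, of his condition and its converse [1, 15]. We prove it directly because the set of product distributions is not convex. The main work of this paper is to find all functions that satisfy it.

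The value has axiomatic characterizations [12, 16], as do optimal strategies [5]. These use dominance or consistency axioms that relate different games. Here the action sets are fixed and no preferences are specified. That the gradient of the value is the product of the optimal strategies goes back to Mills [11]. Theorem 4 is a converse.

The functions that arise below solve a Hamilton–Jacobi equation both forward and backward in time. Such solutions are studied in [2, 3], mainly for convex Hamiltonians. Our Hamiltonian is the product of the two momenta, for which ordinary viscosity solutions need not follow characteristics [13]. We borrow three standard devices from viscosity theory [2]: sup-convolution, doubling of variables, and the cone of dependence.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbf 1$ for the all-ones vector and $S_t=A_1+\dots+A_t$. Matrices are identified with vectors in $\mathbb R^N$, where $N=d_1d_2$, so their norms and inner products are entrywise. The set of product distributions is
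$$\Pi=\{xy^\top:x\in\Delta_{d_1},\ y\in\Delta_{d_2}\}\subset\Delta_N.$$

### 2.2 Admissible Functions

A vector $P$ is a *supergradient* of $F$ at $Z$ if
$$F(Z+H)\le F(Z)+\langle P,H\rangle+o(\|H\|)\qquad\text{as }H\to0.$$
It is a *subgradient* if the reverse inequality holds. For a compact set $K$, we call $F$ *$K$-admissible* if $F$ is Lipschitz and all its subgradients and supergradients, at all points, lie in $K$. Admissibility passes to limits and to affine slices.

**Lemma 1.** *Let $F$ be a uniform limit of $K$-admissible functions, and let $L$ be a linear map with adjoint $L^*$. For every $Z_0$, the function $w\mapsto F(Z_0+Lw)$ is $L^*K$-admissible.*

### 2.3 Topical Functions and Game Values

A function $g:\mathbb R^n\to\mathbb R$ is *topical* if it is nondecreasing in every coordinate and $g(a+c\mathbf 1)=g(a)+c$ for all $c\in\mathbb R$. Weighted means and order statistics are examples.

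**Lemma 2.** *(a) A function on $\mathbb R^n$ is $\Delta_n$-admissible if and only if it is topical.*

*(b) If $g$ is topical and $y_0\in\Delta_{d_2}$, then $A\mapsto g(Ay_0)$ is admissible for $\{xy_0^\top:x\in\Delta_{d_1}\}$.*

*(c) If $X\subset\Delta_{d_1}$ and $Y\subset\Delta_{d_2}$ are nonempty, compact and convex, then $A\mapsto\min_{x\in X}\max_{y\in Y}x^\top Ay$ is admissible for $\{xy^\top:x\in X,\ y\in Y\}$.*

Proofs omitted from the main text are in the Appendix.

## 3 Attainable Benchmarks: A Classification

**Theorem 1.** *A benchmark $f$ is attainable if and only if it has one of the forms*
$$\text{(i)}\ \ \min_{x\in X}\max_{y\in Y}x^\top Ay,\qquad \text{(ii)}\ \ \max_{x\in X}\min_{y\in Y}x^\top Ay,\qquad \text{(iii)}\ \ g(Ay_0),\qquad \text{(iv)}\ \ g(A^\top x_0).$$
*Here $X\subset\Delta_{d_1}$ and $Y\subset\Delta_{d_2}$ are nonempty compact convex sets, $x_0$ and $y_0$ are fixed mixed strategies, and $g$ is topical and positively homogeneous.*

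*Moreover, $\mathrm{Reg}_T(f)$ is zero if $f(A)=x_0^\top Ay_0$, is $\Theta(\sqrt T)$ for every other attainable $f$, and is $\Omega(T)$ for every $f$ that is not attainable. The constants in the lower bounds depend on $f$.*

In (iii) and (iv) one player is frozen, and the other may aggregate the payoffs of its actions in almost any way. Once both players matter, the only freedom left is the choice of two convex sets and of who minimizes.

Call an entry $(i,j)$ *decisive* if $f(A)=A_{ij}$ on some nonempty open set of matrices.

**Corollary 1.** *Exactly two attainable benchmarks make every entry decisive: $\min_x\max_yx^\top Ay$ and $\max_x\min_yx^\top Ay$, taken over the full simplices.*

The smallest entry, the lower median entry and $\min_i\max_jA_{ij}$ all make every entry decisive. None of them is a mixed value, as matching pennies shows (duplicate rows and columns as needed). Hence each forces linear regret.

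The proof of Theorem 1 has two parts. Section 4 shows that a benchmark is attainable exactly when it is $\Pi$-admissible. Section 5 determines the $\Pi$-admissible functions.

## 4 A Local Criterion for Attainability

We work here with any nonempty compact set $K\subset\Delta_N$, where $N\ge4$. The algorithm plays $P_t\in K$ and receives $\langle P_t,A_t\rangle$. Let $\mathrm{Reg}_T(f,K)$ be the corresponding version of (1), so that $\mathrm{Reg}_T(f)=\mathrm{Reg}_T(f,\Pi)$.

Algorithm 1 follows an upper envelope of $f$ when the payoff is too high, and a lower envelope otherwise.

> **Algorithm 1: Two Envelopes**
>
> **input:** a $K$-admissible benchmark $f$ and a horizon $T$.
>
> Set $r=2\ln N$, $\eta=1/\sqrt{erT}$, $\omega(H)=\frac12\|H\|_r^2$, $S_0=0$ and $E_0=0$.
>
> **for** $t=1,\dots,T$:
>
> 1. If $E_{t-1}>0$, let $Z$ maximize $f(Z)-\eta\omega(Z-S_{t-1})$ and play $P_t=\eta\nabla\omega(Z-S_{t-1})$.
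> 2. If $E_{t-1}\le0$, let $Z$ minimize $f(Z)+\eta\omega(Z-S_{t-1})$ and play $P_t=-\eta\nabla\omega(Z-S_{t-1})$.
> 3. Observe $A_t$ and set $E_t=\sum_{\tau\le t}\langle P_\tau,A_\tau\rangle-f(S_t)$.

The optimality of $Z$ makes $P_t$ a supergradient or a subgradient of $f$ at $Z$, so $P_t\in K$. We make no claim about running time for general $f$.

**Theorem 2.** *If a benchmark $f$ is $K$-admissible, then*
$$\mathrm{Reg}_T(f,K)\le2+\sqrt{2eT\ln N},$$
*and $\mathrm{Reg}_T(f,K)=\Omega(\sqrt T)$ unless $f$ is linear. If $f$ is not $K$-admissible, then $\mathrm{Reg}_T(f,K)=\Omega(T)$.*

The theorem is the combination of the next three lemmas. For the first, the adversary moves the summed matrix to a point with a supergradient $P\notin K$, and then profits from the gap between $P_t$ and $P$ in every round.

**Lemma 3.** *If $\liminf_T\mathrm{Reg}_T(f,K)/T=0$, then $f$ is $K$-admissible.*

**Lemma 4.** *Algorithm 1 satisfies $|E_t|\le2+\sqrt{2eT\ln N}$ for all $t\le T$.*

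**Lemma 5.** *If a benchmark $f$ is Lipschitz and not linear, then $\mathrm{Reg}_T(f,K)=\Omega(\sqrt T)$.*

Taking $K=\Delta_N$ and using Lemma 2(a), we see that players who can correlate their actions attain every topical benchmark. This includes the three examples after Corollary 1, so their failure is due to independence alone. The proof of Lemma 3 is pathwise. It therefore also applies to the expected absolute error of a randomized algorithm, provided that the adversary sees the mixed strategies.

We can now justify the first remark of Section 1.1. Let $\bar f$ be any function on $[-1,1]^N$. Suppose that an algorithm which is not told $T$ stays within $o(T)$ of $T\bar f(S_T/T)$, uniformly over sequences. Present $A$ for $in$ rounds and then $0$ for $(j-i)n$ rounds. Letting $n\to\infty$ gives $i\bar f(A)=j\bar f(iA/j)$ for integers $1\le i\le j$. Thus $\bar f$ extends to a function on $\mathbb R^N$ that is homogeneous for positive rational factors. The Lipschitz bound in the proof of Lemma 3 uses only such factors, so the extension is continuous and hence is a benchmark.

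## 5 Rigidity of Product Gradients

### 5.1 The Equation $u_s=u_au_b$

Let $F$ be $\Pi$-admissible. Fix a matrix $A$ and vectors $\alpha\in\mathbb R^{d_1}$, $\beta\in\mathbb R^{d_2}$, and define
$$u(a,b,s)=F\big(A+a\,\alpha\mathbf 1^\top+b\,\mathbf 1\beta^\top+s\,\alpha\beta^\top\big),\qquad a,b,s\in\mathbb R. \tag{2}$$
Pairing $xy^\top$ with the three directions gives $x^\top\alpha$, $y^\top\beta$ and their product. By Lemma 1, $u$ is admissible for
$$Q=\{(p,q,pq):|p|,|q|\le M\}$$
for some $M>0$. We think of $s$ as time. The functions $u(\cdot,b,0)$ are the *$a$-sections* of $u$, and the functions $u(a,\cdot,0)$ are its *$b$-sections*.

**Theorem 3.** *Let $u:\mathbb R^3\to\mathbb R$ be $Q$-admissible. If some $a$-section is not concave, then no $a$-section is concave and every $b$-section is concave. The same holds with "convex" in place of "concave", and with $a$ and $b$ exchanged.*

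To see why one might expect this, suppose that $u$ is smooth. Its spatial gradient $(p,q)$ is then constant along the lines $(a-qs,b-ps,s)$. The Jacobian of this flow is $(1-su_{ab})^2-s^2u_{aa}u_{bb}$, which vanishes at some time if $u_{aa}u_{bb}>0$. Benchmarks are not smooth, however, and we need a global conclusion. The proof replaces characteristics by level curves.

**Lemma 6.** *Let $v:\mathbb R^n\times\mathbb R\to\mathbb R$ be Lipschitz, and suppose that all its subgradients and supergradients $(\pi,\sigma)$ satisfy $|\sigma|\le M\|\pi\|_2$. Then through every point there passes a level curve, that is, a continuous $\gamma:\mathbb R\to\mathbb R^n$ for which $v(\gamma(s),s)$ is constant.*

For $z=(p,b)\in\mathbb R^2$, put
$$v_z(a,s)=u(a,b-ps,s)-pa.$$
By Lemma 1, the subgradients and supergradients of $v_z$ have the form $(p'-p,\ q'(p'-p))$ with $|q'|\le M$. So Lemma 6 applies to every $v_z$. Directly from the definition,
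$$v_{z+\epsilon(1,s)}(a,s)=v_z(a,s)-\epsilon a. \tag{3}$$

A compact interval is a *well* of a function if the minimum over the interval is strictly below both endpoint values. It is a *hill* if the maximum is strictly above both. Level curves carry a well to any time $s$, where (3) shows that its minimum is concave in the direction $(1,s)$. As $s$ is arbitrary, this gives joint concavity.

**Lemma 7.** *Fix a time $s_0$ and a compact interval $I$. Let $U$ be the open set of $z$ for which $I$ is a well of $v_z(\cdot,s_0)$, and let $m(z)=\min_Iv_z(\cdot,s_0)$. Then $m$ is locally concave on $U$. If $m$ is differentiable at $z\in U$, every level curve of $v_z$ through a minimizer at time $s_0$ is the line*
$$\gamma(s)=-\partial_pm(z)-s\,\partial_bm(z).$$
*The same holds for hills and maxima, with "convex" in place of "concave".*

Call a function of one variable *wavy* if it is neither convex nor concave. After a linear function is subtracted, a wavy section has a hill next to a well. Their level curves never cross, so they must be parallel. We show that this freezes the other player.

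**Lemma 8.** *If some $a$-section is wavy, then $u(a,b,0)=g(a)+qb$ for a function $g$ and a constant $q$.*

**Lemma 9.** *If some $a$-section is convex and not affine, then so is every $a$-section, and every $b$-section is concave.*

A section that is not concave falls under one of these two lemmas, which proves the first statement of Theorem 3. The others follow because $-u(a,b,-s)$ and $u(b,a,s)$ are also $Q$-admissible.

### 5.2 Functions of a Matrix

**Theorem 4.** *Let $F:\mathbb R^{d_1\times d_2}\to\mathbb R$ be $\Pi$-admissible. After exchanging the players if necessary, one of the following holds.*

*(a) $F(A)=g(Ay_0)$ for a topical $g$ and some $y_0\in\Delta_{d_2}$.*

*(b) There are a convex set $Y\subset\Delta_{d_2}$ and a convex-concave function $\psi:\Delta_{d_1}\times Y\to(-\infty,\infty]$ such that, for every $A$, the game*
$$\mathcal L_A(x,y)=x^\top Ay+\psi(x,y)$$
*has a saddle point $(x^*,y^*)$ with value $F(A)$. Wherever $F$ is differentiable, this saddle point can be chosen so that $\nabla F(A)=x^*y^{*\top}$.*

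*If $F$ is positively homogeneous, then in case (b) it has form (i) of Theorem 1.*

Theorem 3 controls $F$ when constants are added to rows or to columns. The next lemma reduces all other directions to these.

**Lemma 10.** *Let $F$ be $\Pi$-admissible and fix $y\in\Delta_{d_2}$. The set*
$$\{F(A+\mathbf 1b^\top)-y^\top b:\ b\in\mathbb R^{d_2}\}$$
*depends on $A$ only through $Ay$.*

Given the lemma, two partial Legendre transforms produce $\psi$.

Theorem 4 also constrains algorithms. Suppose that the players follow a potential, meaning that $x_ty_t^\top=\nabla F(S_{t-1})$ for a differentiable $F$ on $\mathbb R^{d_1\times d_2}$ whose gradient always lies in $\Pi$. Such an $F$ is $\Pi$-admissible. So either one player never changes strategy, or in every round they play a saddle point of $x^\top S_{t-1}y+\psi(x,y)$. This is the rule behind SP-RFTL [6], with a fixed regularizer that need not separate in $x$ and $y$.

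## 6 More Than Two Players

Suppose that $k\ge3$ players, each with at least two actions, choose mixed strategies $x^1_t,\dots,x^k_t$. The adversary reveals a tensor $A_t$ with entries in $[-1,1]$, and the payoff is $\langle x_t^1\otimes\dots\otimes x_t^k,A_t\rangle$.

**Theorem 5.** *A $k$-player benchmark $f$ is attainable if and only if $f(A)=f'(A')$, where $A'$ is the matrix obtained by averaging $A$ over fixed mixed strategies of $k-2$ fixed players, and $f'$ has one of the forms in Theorem 1. Every other benchmark has regret $\Omega(T)$.*

The idea is that any two players who matter must have opposite roles, and there are only two roles.

## 7 Conclusion

We classified the functions of the summed payoff matrix that independent players can match from both sides. Unless all players but one are frozen, these are the values of two-player zero-sum games over convex strategy sets. The benchmark of NE regret is therefore forced by the online protocol, up to the choice of these sets and of the minimizing player. With full correlation, every topical benchmark can be matched. We leave open the intermediate case in which each round's play is a mixture of a bounded number of product distributions.

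## Appendix: Omitted Proofs

**Proof of Lemma 1.** Let $F_n\to F$ uniformly, with each $F_n$ being $K$-admissible. The gradient of $F_n$ lies in $K$ almost everywhere, so $F_n$ and $F$ are $\Lambda$-Lipschitz with $\Lambda=\max_{P\in K}\|P\|_2$.

Put $G(w)=F(Z_0+Lw)$, and let $\pi$ be a supergradient of $G$ at a point, which we may take to be $0$. Given $\epsilon>0$, choose $\rho>0$ such that $G(w)\le G(0)+\langle\pi,w\rangle+\epsilon\|w\|_2$ for $\|w\|_2\le\rho$. Maximize
$$\Psi(Z,w)=F_n(Z)-\lambda\|Z-Z_0-Lw\|_2^2-\langle\pi,w\rangle-\frac{2\epsilon}{\rho}\|w\|_2^2$$
over all $Z$ and $\|w\|_2\le\rho$. With $\delta_n=\sup|F_n-F|$, we have $\Psi(Z_0,0)\ge G(0)-\delta_n$. On $\|w\|_2=\rho$ we have
$$\Psi\le G(0)-\epsilon\rho+\delta_n+\Lambda^2/(4\lambda).$$
For large $n$ and $\lambda$, a maximizer $(Z,w)$ therefore has $\|w\|_2<\rho$.

Optimality in $Z$ shows that $P=2\lambda(Z-Z_0-Lw)$ is a supergradient of $F_n$, so $P\in K$. Optimality in $w$ gives $L^*P=\pi+4\epsilon w/\rho$. Thus $\pi$ is within $4\epsilon$ of the compact set $L^*K$ for every $\epsilon>0$. For subgradients, apply this to $-F$ and $-K$. ∎

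**Proof of Lemma 2.** (a) A topical function is 1-Lipschitz for $\|\cdot\|_\infty$. Testing a subgradient or supergradient $P$ in the directions $\pm e_i$ and $\pm\mathbf 1$ gives $P\ge0$ and $\langle P,\mathbf 1\rangle=1$. Conversely, the mollifications of a $\Delta_n$-admissible function have gradients in $\Delta_n$. They are topical, and so is their limit.

(b) The function is invariant under adding any $B$ with $By_0=0$. Its subgradients and supergradients are orthogonal to all such $B$, so they have the form $xy_0^\top$. The function is also topical, so $x\in\Delta_{d_1}$ by (a).

(c) Let $F_\epsilon(A)$ be the value of $x^\top Ay+\epsilon\|x\|_2^2-\epsilon\|y\|_2^2$ on $X\times Y$. The saddle point is unique, and hence continuous in $A$ by compactness. If $(x,y)$ and $(x',y')$ are the saddle points for $A$ and $A+H$, the saddle inequalities give
$$x'^\top Hy\le F_\epsilon(A+H)-F_\epsilon(A)\le x^\top Hy'.$$
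So $F_\epsilon$ is differentiable with gradient $xy^\top$, and is admissible for the stated set. Let $\epsilon\to0$ and apply Lemma 1. ∎

**Proof of Lemma 3.** Along a sequence of horizons $T\to\infty$ there are algorithms with error at most $\epsilon_TT$, where $\epsilon_T\to0$. The same bound holds at every time $t\le T$, since the sequence may continue with zero matrices. Hence, over any block of rounds, the payoff differs from the increment of $f(S_t)$ by at most $2\epsilon_TT$. Let $n=\lfloor T/2\rfloor$.

Take $Z,H\in[-1,1]^N$. Present $Z$ for $n$ rounds and then $H$ for $n$ rounds. The second block gives
$$n|f(Z+H)-f(Z)|\le n\|H\|_\infty+2\epsilon_TT.$$
In the limit, $|f(Z+H)-f(Z)|\le\|H\|_\infty$. By scaling, this holds for all $Z$ and $H$.

Let $P$ be a supergradient at $Z$. By homogeneity we may assume $Z\in[-1,1]^N$. Suppose that $\kappa=\min_{P'\in K}\|P'-P\|_1>0$. Choose $\delta\in(0,1]$ such that
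$$f(Z+H)-f(Z)\le\langle P,H\rangle+\tfrac\kappa2\|H\|_\infty\qquad\text{for }\|H\|_\infty\le\delta.$$
Present $Z$ for $n$ rounds. For the next $n'=\lfloor\delta n\rfloor$ rounds present $A_t=\operatorname{sign}(P_t-P)$, and let $H$ be the sum of these $n'$ matrices.

The payoff in this block is at least $\langle P,H\rangle+\kappa n'$. Since $\|H\|_\infty\le n'\le\delta n$, homogeneity gives
$$f(nZ+H)-f(nZ)\le\langle P,H\rangle+\kappa n'/2.$$
Thus $\kappa n'/2\le2\epsilon_TT$, which fails for large $T$. For a subgradient, use $A_t=-\operatorname{sign}(P_t-P)$. ∎

**Proof of Lemma 4.** By Lemma 2(a), $f$ is 1-Lipschitz for $\|\cdot\|_\infty$, and hence for $\|\cdot\|_r$. In particular $|E_t-E_{t-1}|\le2$. For $r\ge2$ we use the standard smoothness inequality (see [14])
$$\omega(H+A)\le\omega(H)+\langle\nabla\omega(H),A\rangle+\tfrac{r-1}2\|A\|_r^2.$$
Note that $\|A_t\|_r^2\le N^{2/r}=e$.

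Let $f^+(S)=\max_Z[f(Z)-\eta\omega(Z-S)]$, so that $f\le f^+\le f+1/(2\eta)$. In a round that uses rule 1,
$$f^+(S_t)\ge f(Z)-\eta\omega(Z-S_{t-1}-A_t)\ge f^+(S_{t-1})+\langle P_t,A_t\rangle-\eta er/2.$$
If rounds $t_0+1,\dots,t$ all use rule 1, summing gives
$$E_t-E_{t_0}\le\frac1{2\eta}+\frac{\eta erT}2=\sqrt{erT}.$$
The same computation with $f^-(S)=\min_Z[f(Z)+\eta\omega(Z-S)]$ gives $E_t-E_{t_0}\ge-\sqrt{erT}$ if these rounds all use rule 2.

If $E_t>0$, take the least $t_0$ for which $E_{t_0},\dots,E_t$ are all positive. Then $E_{t_0}\le2$, so $E_t\le2+\sqrt{erT}$. If $E_t\le0$, take the least $t_0$ for which they are all nonpositive. Then $E_{t_0}\ge-2$, so $E_t\ge-2-\sqrt{erT}$. ∎

**Proof of Lemma 5.** Let $G$ be a standard Gaussian vector. The function $Z\mapsto\mathbb Ef(Z+G)$ is smooth, whereas a nonlinear homogeneous function is not differentiable at $0$. So $c=\mathbb Ef(Z+G)-f(Z)$ is nonzero for some $Z$.

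For large $T$, present $Z/\sqrt n$ for $n=\lfloor T/2\rfloor$ rounds, then $n$ matrices of independent uniform signs, and then a zero matrix if $T$ is odd. The expected payoff of the random block is zero. By the central limit theorem and the Lipschitz property, the expected increment of $f(S_t)$ over that block is $(c+o(1))\sqrt n$. As in Lemma 3, the two differ by at most twice the worst-case error of the algorithm. ∎

**Proof of Lemma 6.** We may assume $M>0$. Fix $h,\lambda>0$ and put $\chi(a,s)=\lambda(\|a\|_2-Ms)_+^2$. For $s>0$ this function is differentiable, and $\partial_s\chi=-M\|\nabla_a\chi\|_2$. Let
$$\mu(s)=\max_a\,[v(a,s)-\chi(a,s)],\qquad0\le s\le h.$$
The maximizers stay in a bounded set, so $\mu$ is Lipschitz.

Suppose that $\mu$ is differentiable at $s\in(0,h)$, and let $a$ be a maximizer there. Since $v\le\mu+\chi$ with equality at $(a,s)$, the vector $(\nabla_a\chi,\ \mu'+\partial_s\chi)$ is a supergradient of $v$. The hypothesis gives $\mu'+\partial_s\chi\ge-M\|\nabla_a\chi\|_2$, that is, $\mu'(s)\ge0$. Hence $\mu(h)\ge\mu(0)\ge v(0,0)$. Letting $\lambda\to\infty$,
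$$\max_{\|a\|_2\le Mh}v(a,h)\ge v(0,0).$$
Applying this to $-v$ shows that the minimum over the same ball is at most $v(0,0)$. By continuity, $v(a,h)=v(0,0)$ at some point of the ball.

The hypothesis is invariant under translations and under $s\mapsto-s$. From any point we can therefore repeat this step forward and backward in time. Linear interpolation gives an $M$-Lipschitz curve through the point, along which $v$ takes the same value at times spaced $h$ apart. Let $h\to0$ and apply the Arzelà–Ascoli theorem. ∎

For $n=1$ we use two consequences of Lemma 6.

*Order.* Level curves of the same function at different levels never meet, so they keep their order for all time.

*Barriers.* Let $\gamma_1<\gamma_2$ be continuous on a time interval $J$, and suppose that $v>\theta$ along both curves. If $\min_{[\gamma_1(s),\gamma_2(s)]}v(\cdot,s)\le\theta$ for one $s\in J$, then this minimum is constant on $J$. Indeed, a level curve through a minimizer cannot meet $\gamma_1$ or $\gamma_2$ during $J$, so the minimum at any other time is no larger. Exchanging the two times gives equality. The corresponding statement holds for maxima.

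**Proof of Lemma 7.** Fix $z\in U$. Choose $\theta$ above $m(z)$ and below both endpoint values. Take level curves $\gamma_1,\gamma,\gamma_2$ of $v_z$ that pass at time $s_0$ through the left endpoint of $I$, a minimizer, and the right endpoint. Then $\gamma_1<\gamma<\gamma_2$ at all times.

Fix $s\in\mathbb R$. For $z'$ close enough to $z$, we have $m(z')<\theta$, and $v_{z'}>\theta$ along $\gamma_1$ and $\gamma_2$ between times $s_0$ and $s$. The barrier property gives
$$m(z')=\min_{[\gamma_1(s),\gamma_2(s)]}v_{z'}(\cdot,s).$$
By (3), for small $|\epsilon|$,
$$m\big(z+\epsilon(1,s)\big)=\min_{a\in[\gamma_1(s),\gamma_2(s)]}\big[v_z(a,s)-\epsilon a\big]\le m(z)-\epsilon\gamma(s). \tag{4}$$
The middle expression is concave in $\epsilon$. Since $z$ and $s$ are arbitrary, $m$ is concave on every segment in $U$ that is not parallel to the $b$-axis. By continuity, it is concave on every disc in $U$.

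If $m$ is differentiable at $z$, then (4) for both signs of $\epsilon$ gives $\partial_pm+s\,\partial_bm=-\gamma(s)$. For hills, reverse the inequalities between values. ∎

**Proof of Lemma 8.** *Step 1: two parallel level curves.* Let $u(\cdot,b_0,0)$ be wavy. It is Lipschitz, so its derivative is not monotone on the set where it exists. Hence there are points of differentiability $t_1<t_2<t_3$ at which the middle derivative is strictly below both others or strictly above both. Replacing $u$ by $-u(a,b,-s)$ if necessary, assume that it is below.

Choose $p_0$ above the middle derivative and below the other two, and put $z_0=(p_0,b_0)$. Then $[t_1,t_2]$ is a hill and $[t_2,t_3]$ is a well of $v_{z_0}(\cdot,0)$. This remains true for $z$ near $z_0$. The corresponding maximum and minimum are Lipschitz in $z$, so after moving $z_0$ slightly we may assume that both are differentiable at $z_0$.

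Write $v=v_{z_0}$. Let $c^+$ be a maximizer in the hill and $c^-$ a minimizer in the well. Let $v^+>v^0>v^-$ be the values of $v(\cdot,0)$ at $c^+,t_2,c^-$. By Lemma 7, the level curves $\ell^+$ and $\ell^-$ through $c^+$ and $c^-$ are straight lines. They never meet, so
$$\ell^-(s)-\ell^+(s)=D:=c^--c^+\qquad\text{for all }s.$$
Let $\gamma_i$ be a level curve of $v$ through $(t_i,0)$. Consecutive curves in the following list have different levels, so at all times
$$\gamma_1<\ell^+<\gamma_2<\ell^-<\gamma_3. \tag{5}$$

*Step 2: every $a$-section is wavy.* Choose $\epsilon_0>0$ with $\epsilon_0D<\min\{v^+-v^0,\ v^0-v^-\}$, and consider the strip $\Sigma=(p_0-\epsilon_0,p_0)\times\mathbb R$. Each $z\in\Sigma$ is uniquely of the form $z_0-\epsilon(1,s)$ with $0<\epsilon<\epsilon_0$, and $s=s(z)$ is continuous in $z$. By (3), at this time $s$,
$$v_z(a,s)=v(a,s)+\epsilon a. \tag{6}$$

Along the five points (5), the values of $v(\cdot,s)$ rise, fall, fall and rise. Adding $\epsilon a$ increases the rises. It preserves the falls, because they occur within distance $D$. So $v_z(\cdot,s)$ has the same pattern. In particular, $[\gamma_1(s),\gamma_2(s)]$ is a hill and $[\gamma_2(s),\gamma_3(s)]$ is a well of $v_z(\cdot,s)$.

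Follow level curves of $v_z$ from these five points to time $0$. By the order property, $v_z(\cdot,0)$ has a hill and a well, so it is wavy. Since $z=(p,b)\in\Sigma$ was arbitrary, $u(\cdot,b,0)$ is wavy for every $b$.

*Step 3: some $b$-section is affine.* For $z\in\Sigma$ and $s=s(z)$, define
$$m^+(z)=\max_{[\gamma_1(s),\gamma_2(s)]}v_z(\cdot,s),\qquad m^-(z)=\min_{[\gamma_2(s),\gamma_3(s)]}v_z(\cdot,s).$$
Fix $z$, and choose $\theta$ above $m^-(z)$ and below both endpoint values of its well. For $z'$ near $z$, we have $v_{z'}>\theta$ along $\gamma_2$ and $\gamma_3$ between the times $s(z)$ and $s(z')$. Also, the minimum of $v_{z'}$ between these curves at time $s(z)$ is below $\theta$. By the barrier property, $m^-(z')$ can be computed at the fixed time $s(z)$, on the fixed interval $[\gamma_2(s(z)),\gamma_3(s(z))]$.

Lemma 7 therefore applies to $m^-$ near every point of $\Sigma$. So $m^-$ is locally concave, and hence concave, on $\Sigma$. In the same way, $m^+$ is convex on $\Sigma$.

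By the barrier property for $v$, its maximum between $\gamma_1$ and $\gamma_2$ is $v^+$ at all times, and its minimum between $\gamma_2$ and $\gamma_3$ is $v^-$. Then (6) gives
$$m^+(z)\le v^++\epsilon\gamma_2(s),\qquad m^-(z)\ge v^-+\epsilon\gamma_2(s).$$
Thus the convex function $m^+-m^-$ is bounded above on $\Sigma$, and so is constant on each line $\{p\}\times\mathbb R$. On such a line $m^-$ is both concave and convex. We may therefore write $m^-(p,b)=q(p)b+\mu(p)$.

Concavity gives $m^-(p,b)+m^-(p',-b)\le2m^-(\frac{p+p'}2,0)$ for all $b$, which forces $q(p)=q(p')$. Call this constant $q$. Choose $p$ at which the concave function $\mu$ is differentiable. Then $m^-$ is differentiable at $(p,b)$ for every $b$. By Lemma 7, the level curve of $v_{(p,b)}$ through a minimizer passes through $a^*=-\mu'(p)$ at time $0$. Hence
$$u(a^*,b,0)=pa^*+qb+\mu(p)\qquad\text{for all }b.$$

*Step 4: every $b$-section is affine.* Steps 1 and 2, with $a$ and $b$ exchanged, show that if one $b$-section were wavy then all would be. Step 3 rules this out, so each $b$-section is convex or concave. Since $u$ is Lipschitz, each $b$-section differs from $qb$ by a bounded function. A bounded convex or concave function on $\mathbb R$ is constant, so $u(a,b,0)=u(a,0,0)+qb$. ∎

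**Proof of Lemma 9.** By Lemma 8, no $a$-section is wavy, since otherwise all would be. The given section has asymptotic slopes $p_-<p_+$ at $-\infty$ and $+\infty$. Any two $a$-sections differ by a bounded function, so they all have these slopes. None can be concave, so all are convex and not affine.

For $z\in(p_-,p_+)\times\mathbb R$, the convex function $v_z(\cdot,0)$ tends to $+\infty$ at both ends. A sufficiently long interval is a well for all nearby parameters, and by convexity it contains the global minimum. Lemma 7 shows that $m(z)=\min_av_z(a,0)$ is concave on this strip. By Fenchel duality,
$$u(a,b,0)=\sup_{p_-<p<p_+}\big[pa+m(p,b)\big].$$
A partial supremum of a jointly concave function is concave, so $u(a,\cdot,0)$ is concave. ∎

**Proof of Lemma 10.** Let $By=0$, and put $v(b,s)=F(A+sB+\mathbf 1b^\top)-y^\top b$. By Lemma 1, the subgradients and supergradients of $v$ have the form
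$$\big(y'-y,\ x'^\top B(y'-y)\big),\qquad x'\in\Delta_{d_1},\ y'\in\Delta_{d_2}.$$
Lemma 6 applies and shows that $v(\cdot,0)$ and $v(\cdot,1)$ have the same range. ∎

**Proof of Theorem 4.** In this proof $a\in\mathbb R^{d_1}$ and $b\in\mathbb R^{d_2}$ are vectors. Define
$$w_A(a,b)=F(A+a\mathbf 1^\top+\mathbf 1b^\top).$$
"Concave in $a$" means concave in $a$ for every fixed $b$, and similarly for the other properties.

*Step 1: each $w_A$ is concave in $a$ or in $b$, and convex in $a$ or in $b$.* Suppose that neither $t\mapsto w_A(a_0+t\alpha,b_0)$ nor $t\mapsto w_A(a_1,b_1+t\beta)$ is concave. Apply Theorem 3 to the slice (2) based at $(a_0,b_0)$ with directions $\alpha$ and $b_1-b_0$. It shows that $t\mapsto w_A(a_0+t\alpha,b_1)$ is not concave. In the same way, $t\mapsto w_A(a_0,b_1+t\beta)$ is not concave. This contradicts Theorem 3 for the slice based at $(a_0,b_1)$ with directions $\alpha$ and $\beta$. The argument for convexity is identical.

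*Step 2: a frozen player.* Suppose that some $w_A$ is affine in $b$. Its slope $y_0$ does not depend on $a$, because $w_A$ is Lipschitz, and $y_0\in\Delta_{d_2}$ by Lemma 1.

Given any matrix $B$, put $a=(B-A)y_0$, so that $(A+a\mathbf 1^\top)y_0=By_0$. The set in Lemma 10 for $A+a\mathbf 1^\top$ and $y_0$ is the single point $w_A(a,0)$. The set for $B$ contains $F(B)$. Hence $F(B)=w_A(By_0-Ay_0,0)$ depends only on $By_0$. It follows that $F(B)=g(By_0)$ with $g(a)=F(a\mathbf 1^\top)$, which is topical by Lemmas 1 and 2(a). This is case (a). If some $w_A$ is affine in $a$, exchange the players.

*Step 3: opposite roles.* Assume now that no $w_A$ is affine in either variable. By Step 1, each $w_A$ is concave in one variable and convex in the other. After exchanging the players if necessary, $w_0$ is concave in $a$ and convex in $b$.

The same then holds for every $w_A$. Otherwise $w_A-w_0$ would be convex in $a$ and bounded, hence constant in $a$, and $w_0$ would be affine in $a$.

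*Step 4: the regularizer.* For $x\in\Delta_{d_1}$ and $y\in\Delta_{d_2}$, put
$$\phi(a,y)=\inf_b\big[w_0(a,b)-y^\top b\big],\qquad Y=\{y\in\Delta_{d_2}:\phi(0,y)>-\infty\},$$
$$\psi(x,y)=\sup_a\big[\phi(a,y)-x^\top a\big].$$
The function $\phi$ is an infimum of jointly concave functions, so it is jointly concave and $Y$ is convex. It is finite on $\mathbb R^{d_1}\times Y$, since $w_0$ is Lipschitz. Consequently $\psi$ is convex in $x$, concave in $y\in Y$, and never $-\infty$ there.

Lemma 10, applied to $A$ and $Ay\mathbf 1^\top$, gives
$$\phi(Ay,y)=\inf_b\big[w_A(0,b)-y^\top b\big]\le F(A). \tag{7}$$
Let $x^*$ be a supergradient of the concave function $w_A(\cdot,0)$ at $0$, and let $y^*$ be a subgradient of the convex function $w_A(0,\cdot)$ at $0$. Both are mixed strategies by Lemma 1. Equality holds in (7) at $y^*$, so $y^*\in Y$.

A change of variable gives
$$\mathcal L_A(x,y)=\sup_a\big[\phi(Ay+a,y)-x^\top a\big].$$
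Taking $a=0$ shows that $\mathcal L_A(x,y^*)\ge F(A)$ for all $x$. By (7) and the choice of $x^*$,
$$\phi(Ay+a,y)\le F(A+a\mathbf 1^\top)\le F(A)+x^{*\top}a,$$
so $\mathcal L_A(x^*,y)\le F(A)$ for all $y\in Y$. Thus $(x^*,y^*)$ is a saddle point with value $F(A)$. If $\nabla F(A)$ exists, it is a product distribution with marginals $x^*$ and $y^*$. This is case (b).

*Step 5: the homogeneous case.* For $t\ge1$, concavity in $a$ gives
$$w_0(a,b)-w_0(0,b)\ge\frac{w_0(ta,b)-w_0(0,b)}t.$$
By homogeneity the right side tends to $w_0(a,0)$ as $t\to\infty$. Convexity in $b$ similarly gives $w_0(a,b)-w_0(a,0)\le w_0(0,b)$. Therefore
$$w_0(a,b)=w_0(a,0)+w_0(0,b)=\min_{x\in X}x^\top a+\max_{y\in Y'}y^\top b,$$
where $X$ and $Y'$ are the superdifferential and subdifferential at $0$ of the two homogeneous summands. They are nonempty compact convex subsets of the simplices.

It follows that $Y=Y'$ and that $\phi(a,y)=\min_{x\in X}x^\top a$ for $y\in Y$. So $\psi(x,y)$ is $0$ for $x\in X$ and $+\infty$ otherwise, which gives form (i). ∎

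**Proof of Theorem 1.** By Theorem 2, $f$ is attainable exactly when it is $\Pi$-admissible. The four forms are $\Pi$-admissible by Lemma 2, applied to $A$ or to $A^\top$. Conversely, Theorem 4 shows that every $\Pi$-admissible benchmark has one of them; in its case (a), $g(a)=f(a\mathbf 1^\top)$ is homogeneous. A linear $\Pi$-admissible benchmark is $x_0^\top Ay_0$, which constant play matches exactly. The other rates are those of Theorem 2. ∎

**Proof of Corollary 1.** If $(i,j)$ is decisive, then $e_ie_j^\top$ is a gradient of $f$. In form (iii), Lemma 2(b) would give $y_0=e_j$ for every $j$, which is impossible since $d_2\ge2$. Form (iv) is excluded in the same way. In forms (i) and (ii), Lemma 2(c) gives $e_i\in X$ and $e_j\in Y$ for all $i$ and $j$, so $X$ and $Y$ are the full simplices. Conversely, each of the two values equals $A_{ij}$ on the open set where $(i,j)$ is a strict saddle point of the corresponding game. ∎

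**Proof of Theorem 5.** A benchmark of the stated form is attained by fixing the strategies of the $k-2$ players and running a two-player algorithm on the matrices $A_t'$. Let $\Pi_k$ be the set of $k$-fold product distributions. By Theorem 2, it remains to show that every $\Pi_k$-admissible benchmark $f$ has this form.

An *$i$-line* is a line whose direction is a tensor that depends only on the action of player $i$. For two players, form (i) is concave on all 1-lines and convex on all 2-lines, and form (ii) is the reverse. Forms (iii) and (iv) are affine on the lines of the frozen player. So in every form, if concavity fails on a line of one player, it holds on all lines of the other. The same is true of convexity.

Now regard player $i$ as one player and all the others together as a second. Then $\Pi_k\subset\Pi$, so $f$ has one of the four forms for this grouping. For $j\ne i$, every $j$-line is a line of the second player. It follows that at most one of the $k$ players has a line on which $f$ is not concave, and at most one has a line on which $f$ is not convex.

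As $k\ge3$, there is a player $l$ such that $f$ is affine on all $l$-lines. Apply Step 2 of the proof of Theorem 4 with $l$ as the column player. It shows that $f(A)=g(Ay_0)$, where $Ay_0$ is the average of $A$ over a fixed mixed strategy $y_0$ of player $l$. The function $g$ is the restriction of $f$ to tensors that do not depend on the action of $l$. By Lemma 1 it is a $\Pi_{k-1}$-admissible benchmark, and induction on $k$ completes the proof. ∎
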